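# Simultaneous Diagonal Preconditioning: Lower Bounds and Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract** The optimal diagonal preconditioner of Qu, Ye and Zhou minimizes the ratio of the extreme eigenvalues of a scaled $p\times p$ positive definite matrix $A$. Many solvers depend on other features of the spectrum. In this paper, we determine how close one diagonal preconditioner can come to optimizing several condition numbers at once, in the worst case over matrices. We first show that the optimal preconditioner, even when unique, can lose a factor arbitrarily close to $p-1$ in the quantity that governs the randomized Kaczmarz method. We then study the condition numbers $N(A)/\lambda_{\min}(A)$, where $N$ is a unitarily invariant norm. For finitely many distinct Schatten norms, approximation factors $\alpha_j$ can be guaranteed in all dimensions if and only if $\sum_j1/\alpha_j\le1$. The best simultaneous factor is $\Theta(\sqrt{\log p})$ for all Schatten norms and $\Theta(\log p)$ for all unitarily invariant norms. For the products $N(A)N'(A^{-1})$ of two such norms it is $\Theta(\sqrt p)$. Finally, we consider gradient descent on least squares, with isotropic initial error in the fitted values and step size at most half the inverse smoothness. Matching every diagonal preconditioner at every horizon, up to a factor two in expected excess loss, costs a factor $\Theta(\log p)$ in iterations.

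*Key words:* Diagonal Preconditioning, Condition Number, Unitarily Invariant Norms, Kaczmarz Method, Simultaneous Optimization.

## 1. Introduction

Rescaling the columns of a design matrix is among the cheapest ways to speed up an iterative solver, and it is usually done once, before the solver or its tolerance is chosen. Let $X\in\mathbb R^{n\times p}$ have full column rank and put $M=X^TX$. A positive diagonal matrix $D$ replaces $X$ by $XD^{-1/2}$, and $M$ by
$$A_D=D^{-1/2}MD^{-1/2},\qquad\text{with eigenvalues }\lambda_1\ge\dots\ge\lambda_p>0 .$$
Qu et al. (2020) give bisection and interior point algorithms that minimize $\kappa(A_D)=\lambda_1/\lambda_p$, and they motivate this objective by the rates of several iterative methods. These methods, however, do not all respond to the same quantity.

**Steepest Descent** The worst-case number of iterations per digit of accuracy has order $\lambda_1/\lambda_p$.

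**Kaczmarz Method** For the randomized method the corresponding number is $\operatorname{tr}(A_D)/\lambda_p$ (Strohmer and Vershynin (2009)). Averaging over mini-batches of $b$ rows gives the bound $\big(\frac1b\operatorname{tr}(A_D)+(1-\frac1b)\lambda_1\big)/\lambda_p$ (Richtárik and Takáč (2020)).

**Conjugate Gradient** In exact arithmetic, $k+O(\sqrt{\lambda_{k+1}/\lambda_p}\,\log\frac1\epsilon)$ iterations suffice for any $k<p$ (Axelsson and Lindskog (1986)). Each Schatten norm $\|A_D\|_q=(\sum_i\lambda_i^q)^{1/q}$ bounds $\lambda_{k+1}$ and so gives its own guarantee. Spielman and Woo (2009) use the case $q=1$.

These examples lead to one condition number for each unitarily invariant norm $N$:
$$\chi_N(D)=\frac{N(A_D)}{\lambda_{\min}(A_D)},\qquad \chi_N^*=\min_D\chi_N(D).$$
For the Schatten norms, $1\le q\le\infty$, we write $\chi_q$. Thus $\chi_\infty$ is the usual condition number and $\chi_1$ is the Kaczmarz quantity. An optimal preconditioner cannot be improved in its own objective, but it may be improved in all the others.

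QUESTION 1. Given a family $\mathcal N$ of unitarily invariant norms, how large is
$$\rho_p(\mathcal N)=\sup_{M\succ0}\ \min_D\ \sup_{N\in\mathcal N}\frac{\chi_N(D)}{\chi_N^*}\ ?$$

Table 1 summarizes our answers. Its last row concerns the same question for condition numbers that also apply a general norm to the inverse, such as the Frobenius condition number of $XD^{-1/2}$.

| Condition numbers | Lower bound | Upper bound |
|---|---|---|
| $\chi_q$ for $m$ fixed values of $q$ | $m-o(1)$ as $p\to\infty$ | $m$ |
| $\chi_q$ for all $q\in[1,\infty]$ | $0.27\sqrt{\ln p}-1$ | $1+0.42\sqrt{\ln p}$ |
| $\chi_N$ for all $N$ | $0.1\ln p-0.5$ | $1+0.5\ln p$ |
| $N(A_D)N'(A_D^{-1})$ for all $N,N'$ | $\sqrt p/20$ | $364\sqrt p$ |

**Table 1** Best worst-case factor within which one diagonal preconditioner optimizes a family of condition numbers. All norms are unitarily invariant.

Optimal diagonal scaling goes back to Forsythe and Straus (1955) and van der Sluis (1969). Since Qu et al. (2020), faster algorithms have been developed by Jambulapati et al. (2020, 2023), Qu et al. (2022) and Gao et al. (2023). Other objectives have also received attention. Jambulapati et al. (2020) consider average condition numbers, Ghadimi et al. (2025) advocate the ratio of the arithmetic and geometric means of the eigenvalues, and Doğan et al. (2025) minimize condition numbers through geodesic convexity. These works optimize one objective at a time, and we know of no earlier bounds for Question 1.

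The closest ideas come from fair resource allocation. Kumar and Kleinberg (2006) and Goel and Meyerson (2006) obtain logarithmic simultaneous guarantees for vectors, the latter over general convex sets. Their device of combining solutions for geometrically spaced objectives already yields the order $\log p$ in the third row of Table 1, and we use it in Lemma 1 and Theorem 5. Groups of rapidly growing size are likewise a familiar source of lower bounds there and in work on all $\ell_q$ norms (Golovin et al. (2008), Gupta et al. (2023)).

Our contributions are as follows. In Section 2 we realize such allocation problems inside diagonal preconditioning. In Section 3 we prove conversely that preconditioning is never worse than allocating a single scalar budget. For Schatten norms this leads to the normalized maximum likelihood distribution of Shtarkov (1987), and to the order $\sqrt{\log p}$. Section 4 treats products of two norms, and Section 5 treats the actual loss of gradient descent.

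## 2. Optimal Diagonal Preconditioning and Competing Objectives

We write $W=D^{-1}$ throughout. The matrix $A_D$ has the same eigenvalues as $M^{1/2}WM^{1/2}$. Put
$$\mathcal D=\{D\text{ diagonal}:0\prec D\preceq M\},$$
so that $D\in\mathcal D$ means $W\succeq M^{-1}$, or equivalently $\lambda_{\min}(A_D)\ge1$. Every $D$ can be rescaled to have $\lambda_{\min}(A_D)=1$, and we then call it *normalized*. Hence
$$\chi_N(D)\le N(A_D)\ \text{ for }D\in\mathcal D,\qquad \chi^*_N=\min_{D\in\mathcal D}N(A_D).$$
For a vector $w$ we write $N(w)=N(\operatorname{diag}w)$. The vector $\mathbf 1_k\in\mathbb R^p$ has $k$ ones followed by zeros. The standard matrix facts (F1)–(F5) are collected in Appendix A.

### 2.1. The Cost of Exact Optimality

We first show that minimizing $\kappa$ exactly can be as harmful to the Kaczmarz method as the trivial bound allows.

THEOREM 1. *Let $p\ge3$. Every minimizer $D$ of $\kappa(A_D)$ satisfies $\chi_1(D)\le(p-1)\chi_1^*$. For every $\delta>0$ there is an $M$ for which the minimizer is unique up to scaling and satisfies $\chi_1(D)\ge(p-1-\delta)\chi_1^*$.*

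*Proof* Let $\kappa^*=\chi_\infty^*$. The first claim follows from $\chi_1(D)\le(p-1)\kappa^*+1$ and $\chi_1^*\ge\kappa^*+p-1$.

For the second, let $c=(t,t,1,\dots,1)$ with $t\ge1$. Put $C=\sum_ic_i$, $v_i=\sqrt{c_i}$ and $M=(I+vv^T)^{-1}$, so that $\kappa(M)=1+C$. A normalized $D$ with $\kappa(A_D)=\kappa$ satisfies
$$I+vv^T\preceq W\preceq\kappa(I+vv^T).$$
No $c_i$ exceeds the sum of the others, so there are complex numbers $z_i$ with $|z_i|=c_i$ and $\sum_iz_i=0$. The vector $x_i=z_i/v_i$ has $|x_i|=v_i$ and $v^Tx=0$. Therefore
$$C(1+C)\le v^TWv=x^*Wx\le\kappa C .$$
Thus $\kappa^*=1+C$. Equality forces $(W-I-vv^T)v=0$, that is, $W=(1+C)I$. This unique minimizer has $\chi_1=(p-1)(1+C)+1\sim2(p-1)t$ as $t\to\infty$.

Now take $W_{ii}=1+v_i\sum_jv_j$. By Cauchy–Schwarz, $W\succeq I+vv^T$. For $i=1,2$ we have $W_{ii}\sim2t$ and $M_{ii}\to\frac12$. For $i>2$ we have $W_{ii}=O(\sqrt t)$ and $M_{ii}\le1$. Hence $\chi_1^*\le\operatorname{tr}(WM)\sim2t$. □

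### 2.2. The Trade-off between Finitely Many Objectives

The loss in Theorem 1 becomes bounded once we give up a little in $\kappa$.

LEMMA 1. *Let $D_1,\dots,D_m$ be normalized, and let $\theta_j>0$ satisfy $\sum_j\theta_j\le1$. Then $D=\sum_j\theta_jD_j$ satisfies $\chi_N(D)\le\chi_N(D_j)/\theta_j$ for all $j$ and $N$.*

*Proof* We have $D\in\mathcal D$ and $D^{-1}\preceq D_j^{-1}/\theta_j$. Now apply (F1). □

The next lemma gives matrices in which groups of columns compete for one budget.

LEMMA 2. *Let $n_1,\dots,n_m\ge\nu\ge2$ be integers with sum at most $p$, and let $C_1,\dots,C_m>0$. Let $\Delta=\{s\in\mathbb R^m_{++}:\sum_js_j\le1\}$. For $s\in\Delta$, let $w(s)\in\mathbb R^p$ have $n_j$ entries equal to $C_j/s_j$ for each $j$, and all other entries zero. Put $H_N=\inf_{s\in\Delta}N(w(s))$. Then there is an $M\succ0$ such that for every $D$, some $s\in\Delta$ satisfies*
$$\frac{\chi_N(D)}{\chi_N^*}\ge\Big(1-\frac2\nu\Big)\frac{C_j\,N(\mathbf 1_{n_j})}{s_j\,H_N}\qquad\text{for all }j\text{ and all }N.\tag{1}$$

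*Proof* The claim is unchanged when all $C_j$ are multiplied by one constant, so assume $C_1\ge\nu p$. Choose disjoint groups of coordinates of sizes $n_j$. Set $v_i=\sqrt{C_j/n_j}$ on group $j$ and $v_i=0$ elsewhere, and let $M=(I+vv^T)^{-1}$.

For $s\in\Delta$, Cauchy–Schwarz gives $\operatorname{diag}w(s)\succeq vv^T$. So $W=I+\operatorname{diag}w(s)$ satisfies $W\succeq M^{-1}$. Since $M\preceq I$, it also satisfies $W^{1/2}MW^{1/2}\preceq W$. Using $H_N\ge C_1N(\mathbf 1_1)\ge\nu N(\mathbf 1_p)$, we obtain
$$\chi_N^*\le N(\mathbf 1_p)+H_N\le(1+1/\nu)H_N .$$

Now let $D$ be normalized, and let $\overline W$ be the average of $D^{-1}$ over all permutations within the groups. These permutations commute with $M$. Hence $\overline W\succeq M^{-1}$, and the triangle inequality gives $N(M^{1/2}\overline WM^{1/2})\le\chi_N(D)$ for every $N$.

Let $w_j$ be the value of $\overline W$ on group $j$, and put $s_j=C_j/w_j$. From $\overline W\succeq vv^T$ we get $\sum_js_j=v^T\overline W^{-1}v\le1$. A vector supported on group $j$ whose entries sum to zero is fixed by $M$. So $w_j$ is an eigenvalue of $M^{1/2}\overline WM^{1/2}$ with multiplicity at least $n_j-1$, and
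$$\chi_N(D)\ge w_jN(\mathbf 1_{n_j-1})\ge(1-1/\nu)\,w_jN(\mathbf 1_{n_j}).$$
The last step averages over the $n_j$ positions of the missing entry. Dividing the two bounds proves (1). □

We record what (1) gives for the Schatten $q$-norm. Put $\beta=q/(q+1)\in[\frac12,1]$ and $x_j=C_j^\beta n_j^{1-\beta}$. Then $C_j\|\mathbf 1_{n_j}\|_q=x_j^{1/\beta}$, and shares proportional to $x_j$ show that $H_N\le(\sum_lx_l)^{1/\beta}$. Since $1/\beta\le2$,
$$\frac{\chi_q(D)}{\chi_q^*}\ge\Big(1-\frac2\nu\Big)\frac1{s_j}\Big(\frac{x_j}{\sum_lx_l}\Big)^2.\tag{2}$$

THEOREM 2. *Let $q_1,\dots,q_m\in[1,\infty]$ be distinct, and let $\alpha_1,\dots,\alpha_m\ge1$. If $\sum_j1/\alpha_j\le1$, then every $M\succ0$ has a $D$ with $\chi_{q_j}(D)\le\alpha_j\chi_{q_j}^*$ for all $j$. If $\sum_j1/\alpha_j>1$, then in every sufficiently large dimension some $M\succ0$ has no such $D$.*

*Proof* The first claim is Lemma 1, applied to the individual minimizers with $\theta_j=1/\alpha_j$.

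For the second, put $u_j=1/q_j$. Apply Lemma 2 with a large integer $\nu$, with $n_j=\lceil\nu^{1+2u_j}\rceil$ and $C_j=\nu^{-u_j^2}$. For $q=q_k$ and $l\ne k$,
$$\Big(\frac{x_l}{x_k}\Big)^{1/\beta}=\frac{C_ln_l^{u_k}}{C_kn_k^{u_k}}\le2\nu^{-(u_l-u_k)^2}\longrightarrow0\qquad(\nu\to\infty).$$
If the required $D$ existed, (2) would give $1/\alpha_k\le(1+o(1))s_k$ for every $k$. Summing over $k$ contradicts $\sum_k1/\alpha_k>1$ when $\nu$ is large. □

REMARK 1. Conceding a factor $1+\epsilon$ in $\kappa$ therefore limits the loss in $\chi_1$ to $1+1/\epsilon$, and no smaller factor works in all dimensions. With $\epsilon=1$, one preconditioner is within a factor $2$ of optimal for the mini-batch bound of Section 1 at every batch size.

## 3. Simultaneous Diagonal Preconditioning

Theorem 2 rules out a constant factor for the family of all Schatten norms. Our main result gives the rate of growth.

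THEOREM 3. *Let $\mathcal S$ be the family of Schatten norms with $1\le q\le\infty$, and let $\mathcal U$ be the family of all unitarily invariant norms. For every $p\ge2$,*
$$0.27\sqrt{\ln p}-1\le\rho_p(\mathcal S)\le1+\tfrac12\sqrt{\ln2\cdot\ln p},$$
$$0.1\ln p-0.5\le\rho_p(\mathcal U)\le1+\tfrac12\ln p .$$

In particular, $\rho_p(\mathcal S)<3$ for $p\le10^{10}$.

**Proof Strategy** The matrices $A_D$ for different $D$ do not commute, so their spectra are hard to compare. We remove this difficulty with a separating hyperplane, whose normal supplies one basis in which to compare them all. What remains is a scalar problem, which we solve for each family. The lower bounds come from Lemma 2.

### 3.1. Reduction to a Scalar Problem

For $c\in\mathbb R^p_{++}$, define
$$\Omega(c)=\Big\{w\in\mathbb R^p_{++}:\sum_i\frac{c_i}{w_i}\le1\Big\},\qquad h_N(c)=\min_{w\in\Omega(c)}N(w).$$

PROPOSITION 1. *Let $r\ge1$. Suppose that for every $c\in\mathbb R^p_{++}$, some $w\in\Omega(c)$ satisfies $N(w)\le r\,h_N(c)$ for all $N\in\mathcal N$. Then $\rho_p(\mathcal N)\le r$.*

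*Proof* Fix $M$ and $r'>r$, and consider
$$\mathcal B=\{M^{-1/2}DM^{-1/2}:D\in\mathcal D\},\qquad\mathcal G=\{G\succ0:N(G^{-1})\le r'\chi_N^*\text{ for all }N\in\mathcal N\}.$$
If $B\in\mathcal B$ corresponds to $D$, then $N(B^{-1})=N(A_D)$. It therefore suffices to show that the two sets meet.

The set $\mathcal B$ is convex, and its elements satisfy $0\prec B\preceq I$. By (F1) and (F3), $\mathcal G$ is convex and is preserved by adding positive semidefinite matrices. It contains $I$, since $\chi_N^*\ge N(I)$.

Suppose the sets are disjoint. Then there is a symmetric $Q\ne0$ with $\operatorname{tr}(QB)\le\operatorname{tr}(QG)$ for all $B\in\mathcal B$ and $G\in\mathcal G$. Adding large positive semidefinite matrices to $G$ shows that $Q\succeq0$. So $\operatorname{tr}(QB)>0$ on $\mathcal B$, and we may scale $Q$ to get
$$\operatorname{tr}(QB)\le1\le\operatorname{tr}(QG)\qquad\text{for all }B\in\mathcal B,\ G\in\mathcal G.$$
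Work in an orthonormal basis in which $Q$ is diagonal. Choose $\eta>0$ with $(1+\eta p)r<r'$, and put $c_i=(Q_{ii}+\eta)/(1+\eta p)$.

For $B\in\mathcal B$ we have $\sum_ic_iB_{ii}\le1$, so the vector $(1/B_{ii})_i$ lies in $\Omega(c)$. By (F2) and (F3), its $N$-norm is at most $N(B^{-1})$. Minimizing over $B$ gives
$$h_N(c)\le\chi_N^*\qquad\text{for every }N .$$
Now take the vector $w$ provided by the hypothesis. Then $G=\frac r{r'}\operatorname{diag}(w)^{-1}$ belongs to $\mathcal G$. However, $\operatorname{tr}(QG)\le\frac r{r'}(1+\eta p)<1$, which is a contradiction. □

REMARK 2. The proof uses only that the preconditioners are the positive definite elements of a linear space. The upper bounds of Theorem 3 thus also hold for block diagonal, banded or Toeplitz preconditioners, each compared with the optimum in its own class.

### 3.2. Schatten Norms

*Proof of the upper bound for $\mathcal S$* Fix $c\in\mathbb R^p_{++}$. For $\beta=q/(q+1)\in[\frac12,1]$, put
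$$Z(\beta)=\sum_ic_i^\beta,\qquad\pi_i(\beta)=c_i^\beta/Z(\beta).$$
For $w\in\Omega(c)$, Hölder's inequality gives $Z(\beta)=\sum_i(c_i/w_i)^\beta w_i^\beta\le\|w\|_q^\beta$. Equality holds at $w_i^{(\beta)}=c_i/\pi_i(\beta)$. So $w^{(\beta)}$ minimizes the $q$-norm over $\Omega(c)$.

Following Shtarkov (1987), we take the envelope of these probability vectors. Set
$$\bar\pi_i=\max_{1/2\le\beta\le1}\pi_i(\beta),\qquad S=\sum_i\bar\pi_i,\qquad w_i=S\,c_i/\bar\pi_i .$$
Then $w\in\Omega(c)$, and $w\le S\,w^{(\beta)}$ entrywise for every $\beta$. By Proposition 1, it remains to bound $S$.

Let $\mu(\beta)$ and $\sigma^2(\beta)$ be the mean and variance of $\ln c_i$ when $i$ has law $\pi(\beta)$. Then $\pi_i'=\pi_i(\ln c_i-\mu)$. Hence $\sum_i\pi_i'=0$ and $\sum_i|\pi_i'|\le\sigma$, and so
$$S\le\sum_i\pi_i(\tfrac12)+\int_{1/2}^1\sum_i(\pi_i')_+\,d\beta\le1+\frac12\int_{1/2}^1\sigma\,d\beta .$$
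The entropy of $\pi(\beta)$ equals $\ln Z-\beta\mu$. It lies in $[0,\ln p]$, and its derivative is $-\beta\sigma^2$. Therefore $\int_{1/2}^1\beta\sigma^2d\beta\le\ln p$, and Cauchy–Schwarz gives
$$\int_{1/2}^1\sigma\,d\beta\le\Big(\int_{1/2}^1\frac{d\beta}\beta\Big)^{1/2}\Big(\int_{1/2}^1\beta\sigma^2\,d\beta\Big)^{1/2}\le\sqrt{\ln2\cdot\ln p}.\qquad\square$$

An asymptotic relation between such sums and the Fisher length $\int\sigma\,d\beta$ is classical in universal coding (Rissanen (1996)).

*Proof of the lower bound for $\mathcal S$* The claim is trivial for $p<20^5$, because $\rho_p\ge1$. Otherwise let $m\ge1$ be the largest integer with $20^{3m^2+2}\le p$. Apply Lemma 2 with $\nu=200$ to the $m+1$ groups
$$n_j=200\cdot20^{4mj-j^2},\qquad C_j=200\cdot20^{-j^2},\qquad j=0,\dots,m .$$
Their sizes sum to at most $400\cdot20^{3m^2}\le p$.

Given $D$, some index $k$ has $s_k\le1/(m+1)$. Choose the Schatten norm with $\beta=1-\frac k{2m}$. Then $x_j=200\cdot20^{2kj-j^2}$, and hence
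$$\frac{\sum_jx_j}{x_k}\le\sum_{d\in\mathbb Z}20^{-d^2}<1.101 .$$
By (2), $\chi_q(D)/\chi_q^*\ge0.81(m+1)$. The maximality of $m$ and $\ln20<3$ give $\ln p<9(m+1)^2+6$. So the ratio is at least $0.27\sqrt{\ln p-6}\ge0.27\sqrt{\ln p}-1$. □

### 3.3. Unitarily Invariant Norms

By (F4), it suffices to control the Ky Fan norms $\|\cdot\|_{(k)}$, which sum the $k$ largest eigenvalues or entries.

*Proof of the upper bound for $\mathcal U$* Let $c_1\ge\dots\ge c_p>0$. Put
$$T=\sum_ic_i,\qquad R_k=\sum_{i\le k}\sqrt{c_i},\qquad F_k=\min_{w\in\Omega(c)}\|w\|_{(k)},\qquad F_0=0 .$$
The sequence $F_k$ is a minimum of concave sequences, so its increments $\delta_k=F_k-F_{k-1}$ are nonincreasing. We bound them from below.

Let $w$ attain $F_k$. Then $\sum_ic_i/w_i=1$, and $w$ minimizes the scale-invariant product $\|w\|_{(k)}\sum_ic_i/w_i$. Raising $w_i$ by $\eta$ increases the first factor by at most $\eta$. It decreases the second by $c_i\eta/w_i^2+o(\eta)$. Optimality therefore gives
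$$w_i\ge\sqrt{c_iF_k}\qquad\text{for all }i.$$
Summing over $i\le k$ yields $\sqrt{F_k}\ge R_k$. Also $F_k\ge\max_iw_i\ge T$. Since $F_{k-1}\le\|w\|_{(k-1)}$, the increment $\delta_k$ is at least the $k$th largest entry of $w$. Thus
$$\delta_k\ge\sqrt{c_kF_k}\ge\sqrt{c_k}\,\max(R_k,\sqrt T).$$
Using $\sqrt T\le R_p\le\sqrt{pT}$, we obtain
$$S:=\sum_k\frac{c_k}{\delta_k}\le\sum_k\frac{R_k-R_{k-1}}{\max(R_k,\sqrt T)}\le\int_0^{R_p}\frac{dx}{\max(x,\sqrt T)}\le1+\frac12\ln p .$$
The vector $S\delta$ lies in $\Omega(c)$ and has $\|S\delta\|_{(k)}=SF_k$ for every $k$. By (F4), $N(S\delta)\le S\,h_N(c)$ for every $N$. Proposition 1 completes the proof. □

*Proof of the lower bound for $\mathcal U$* Let $m=\lfloor\log_{100}(p/1.02)\rfloor$. The claim is trivial if $m<1$. Otherwise apply Lemma 2 with $\nu=100$, $n_j=100^j$ and $C_j=4^{-j}$ for $j=1,\dots,m$.

Given $D$, choose $j$ with $s_j\le1/m$, and let $N=\|\cdot\|_{(n_j)}$. To bound $H_N$, consider vectors with a common value $\omega$ on all groups $l\ge j$ and with values $w_l$ on the groups $l<j$. Such a vector has norm at most $n_j\omega+\sum_{l<j}n_lw_l$. It has the form $w(s')$ with $s'\in\Delta$ provided that
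$$\frac{4C_j}{3\omega}+\sum_{l<j}\frac{C_l}{w_l}\le1 .$$
Minimizing under this constraint, and using $\sqrt{n_lC_l}=5^l$, we get
$$H_N\le\Big(\sqrt{\tfrac43n_jC_j}+\sum_{l<j}\sqrt{n_lC_l}\Big)^2\le\Big(\sqrt{\tfrac43}+\tfrac14\Big)^2n_jC_j<2n_jC_j .$$
By (1), $\chi_N(D)/\chi_N^*\ge0.49m\ge0.1\ln p-0.5$. □

### 3.4. Computing the Preconditioner

Proposition 1 is an existence statement, but the preconditioner can be found by convex programming. For $A\succeq0$, the inequality $\|A\|_{(k)}\le a$ holds if and only if there are $\tau\in\mathbb R$ and $Z\succeq0$ with $Z+\tau I\succeq A$ and $k\tau+\operatorname{tr}Z\le a$. Steps 0 and 1 below are therefore semidefinite programs.

**Algorithm 1**

*Step 0.* For $k=1,\dots,p$, compute the minimum $f_k$ of $\|M^{1/2}WM^{1/2}\|_{(k)}$ over diagonal $W\succeq M^{-1}$. Let $W_1$ be a minimizer for $k=1$.

*Step 1.* Minimize $r$ over diagonal $W\succeq M^{-1}$, subject to $\|M^{1/2}WM^{1/2}\|_{(k)}\le rf_k$ for all $k$.

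*Step 2.* Return $D=W^{-1}$. If a near-optimal $\kappa$ is also required, return $D_\epsilon=(W_1^{-1}+\epsilon W^{-1})/(1+\epsilon)$.

By (F4), the optimal value in Step 1 is the best simultaneous factor for the given $M$. By Theorem 3 it is at most $1+\frac12\ln p$. Lemma 1 then gives
$$\kappa(A_{D_\epsilon})\le(1+\epsilon)\chi_\infty^*,\qquad\chi_N(D_\epsilon)\le(1+\tfrac1\epsilon)(1+\tfrac12\ln p)\,\chi_N^*\quad\text{for all }N .$$
For the family $\mathcal S$, one uses Schatten norms on a grid of values of $1/q$ with spacing $\delta/\ln p$. The programs remain convex, and the grid costs at most a factor $e^\delta$.

## 4. Condition Numbers with Two Norms

The quantities $\chi_N$ always measure $A_D^{-1}$ in the spectral norm. The general definition of a condition number, recalled in Appendix A of Qu et al. (2020), allows other norms on the inverse. For unitarily invariant $N$ and $N'$, put
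$$\kappa_{N,N'}(D)=N(A_D)\,N'(A_D^{-1}).$$
When both are the trace norm, this is the squared Frobenius condition number of $XD^{-1/2}$.

Optimizing for the Ky Fan norm of order $\sqrt p$ on both sides gives a simultaneous factor $p$, by norm equivalence alone. The correct order is the square root of this.

THEOREM 4. *Let $p\ge2$.*

*(i) Every $M\succ0$ has a $D$ such that $\kappa_{N,N'}(D)\le364\sqrt p\,\min_{D'}\kappa_{N,N'}(D')$ for all unitarily invariant $N$ and $N'$.*

*(ii) There is an $M\succ0$ for which every $D$ exceeds the optimum by a factor at least $\sqrt p/20$, either in $\kappa(A_D)$ or in $\operatorname{tr}(A_D)\operatorname{tr}(A_D^{-1})$.*

*Proof* See Appendix B.

In terms of $XD^{-1/2}$ itself, the spectral and Frobenius condition numbers can thus be reconciled within a factor of order $p^{1/4}$, and in the worst case no better.

## 5. Diagonal Preconditioning and Gradient Descent at Every Horizon

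Competing objectives arise even for a single algorithm, when the target accuracy is not known in advance. Consider least squares with the iteration
$$\theta_{t+1}=\theta_t-WX^T(X\theta_t-Y).$$
Assume that $M^{1/2}(\theta_0-\theta_{OLS})$ has second moment matrix $I$. This holds, for example, when $\theta_0=0$ and $Y$ is white noise. The expected excess loss is then
$$E_t(W)=\mathbb E\|X(\theta_t-\theta_{OLS})\|_2^2=\operatorname{tr}\big[(I-WM)^{2t}\big].$$
Call a diagonal $W\succeq0$ *admissible* if $\lambda_{\max}(WM)\le\frac12$. Minimizing $\kappa$ gives the best asymptotic rate among admissible matrices. At a finite horizon the other eigenvalues matter too.

THEOREM 5. *(i) Let $\ell=\lfloor\log_2p\rfloor+1$. Every $M\succ0$ has an admissible $W\succ0$ such that $E_{2\ell t}(W)\le2E_t(W')$ for all $t$ and all admissible $W'$.*

*(ii) Let $p\ge64$ and $m=\lfloor\log_8p\rfloor-1$. There is an $M\succ0$ with the following property. For every admissible $W$, there are a horizon $t\geq1$ and an admissible $W'$ such that $E_T(W)>2E_t(W')$ for all $T\le mt/32$.*

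*Proof* See Appendix B.

REMARK 3. Inequality (5) in the proof, applied to $M^{-1}$, gives one $D$ such that
$$\frac{\lambda_i(A_D)}{\lambda_p(A_D)}\le\ell\,\frac{\lambda_{\lceil i/2\rceil}(A_{D'})}{\lambda_p(A_{D'})}\qquad\text{for all }i\text{ and }D'.$$
For this $D$, the conjugate gradient bound of Section 1, minimized over $k$, is within a factor $O(\sqrt{\log p})$ of the same bound for any other diagonal preconditioner. This compares the bounds, not the actual iteration counts.

## 6. Conclusion

In this paper, we asked how far the optimal diagonal preconditioner can be improved in objectives other than its own. Exact minimization of $\kappa$ can lose a factor approaching $p-1$ in the Kaczmarz quantity, and we found the exact trade-off that removes this loss. We then showed that the worst-case price of using one preconditioner has order $\sqrt{\log p}$ for Schatten norms, $\log p$ for unitarily invariant norms, and $\sqrt p$ when the norm on the inverse also varies. These orders are sharp, while the leading constants remain open. It would also be useful to compute the preconditioners of Section 3 without solving general convex programs.

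## Appendix A: Basic Facts about Unitarily Invariant Norms

On positive semidefinite matrices, a unitarily invariant norm $N$ is a norm of the vector of eigenvalues that is invariant under permutations and sign changes. The following facts are standard (Bhatia (1997)).

- **(F1)** If $0\preceq A\preceq B$, then $\lambda_i(A)\le\lambda_i(B)$ for all $i$, and $N(A)\le N(B)$.
- **(F2)** In any orthonormal basis, the diagonal part of $A$ has norm at most $N(A)$.
- **(F3)** On positive definite matrices, $B\mapsto B^{-1}$ is order reversing and convex with respect to $\preceq$. Moreover, $1/B_{ii}\le(B^{-1})_{ii}$.
- **(F4)** (Ky Fan dominance) If $\|A\|_{(k)}\le\|B\|_{(k)}$ for $k=1,\dots,p$, then $N(A)\le N(B)$ for every $N$.
- **(F5)** If $\varphi$ is convex, then $A\mapsto\operatorname{tr}\varphi(A)$ is convex on symmetric matrices.

We extend $\|A\|_{(k)}$ to real $k\in[0,p]$ by linear interpolation. It is concave and nondecreasing in $k$, and $\|A\|_{(k)}/k$ is nonincreasing.

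All minima of condition numbers over $D$ in this paper are attained. Indeed, each objective is lower semicontinuous and is at least a constant multiple of $\kappa(A_D)$. The normalized $D$ with $\kappa(A_D)\le K$ satisfy $M/K\preceq D\preceq M$ and form a compact set.

## Appendix B: Omitted Proofs

**Proof of Theorem 4(i)** For real $k,l\in[1,p]$, define
$$a_k(W)=\|M^{1/2}WM^{1/2}\|_{(k)},\qquad b_l(W)=\|M^{-1/2}W^{-1}M^{-1/2}\|_{(l)},\qquad G_{kl}=\min_Wa_k(W)b_l(W).$$
The function $a_k$ is monotone and sublinear in $W$, and $b_l$ is monotone and sublinear in $W^{-1}$. The number $G_{kl}$ is nondecreasing in each index. Also $G_{kl}/k$ is nonincreasing in $k$, and $G_{kl}/l$ is nonincreasing in $l$.

Put $s=\sqrt p$ and $d_k=\min(k,p/k)$. The two monotonicity properties in the second index give, for all $j,k,l$,
$$\frac{G_{jl}}{G_{kl}}\le\max\Big(\frac ls,\frac sl\Big)\frac{G_{js}}{G_{ks}}=\frac{\sqrt p}{d_l}\cdot\frac{G_{js}}{G_{ks}}.$$
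Those in the first index give
$$\frac{G_{jl}}{G_{kl}}\le\max\Big(1,\frac jk\Big)\le\sqrt{\frac jk}\sqrt{\frac p{d_j}},$$
where we used $\max(j/k,k/j)\le p/d_j$. Set $g_k=G_{ks}^{1/2}k^{1/4}$. The geometric mean of the last two displays is
$$\frac{G_{jl}}{g_j}\le\sqrt p\;d_l^{-1/2}d_j^{-1/4}\,\frac{G_{kl}}{g_k}.\tag{3}$$

Let $K$ be the set of powers of two in $[1,p]$. For $\gamma>0$ we have $\sum_{k\in K}d_k^{-\gamma}\le2/(1-2^{-\gamma})$. This is less than $7$ for $\gamma=\frac12$ and less than $13$ for $\gamma=\frac14$.

For $k,l\in K$, let $W_{kl}$ attain $G_{kl}$, scaled so that $a_k(W_{kl})=1$ and $b_l(W_{kl})=G_{kl}$. Define
$$U_k=g_k\sum_{l\in K}d_l^{-1/2}W_{kl},\qquad W=\min_{k\in K}U_k\quad\text{(entrywise)}.$$
For $k\in K$ we have $a_k(W)\le a_k(U_k)\le7g_k$. For $l\in K$ we have
$$W^{-1}\preceq\sum_{j\in K}U_j^{-1}\preceq d_l^{1/2}\sum_{j\in K}\frac{W_{jl}^{-1}}{g_j}.$$
By (3), for every $k\in K$,
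$$b_l(W)\le d_l^{1/2}\sum_{j\in K}\frac{G_{jl}}{g_j}\le13\sqrt p\,\frac{G_{kl}}{g_k}.$$
Hence $a_k(W)b_l(W)\le91\sqrt p\,G_{kl}$ for $k,l\in K$. Rounding an index down to a power of two decreases $a_k$ or $b_l$ by at most a factor $2$, and it does not increase $G_{kl}$. Therefore
$$a_k(W)b_l(W)\le364\sqrt p\,G_{kl}\qquad\text{for all }k,l\in\{1,\dots,p\}.\tag{4}$$

Given a competitor $W'$, let $\alpha=\max_ka_k(W)/a_k(W')$ and $\alpha'=\max_lb_l(W)/b_l(W')$. By (4), $\alpha\alpha'\le364\sqrt p$. Applying (F4) to the matrices and to their inverses gives $\kappa_{N,N'}(W^{-1})\le\alpha\alpha'\,\kappa_{N,N'}(W'^{-1})$. □

**Proof of Theorem 4(ii)** We use a variant of the two-block example with which Jambulapati et al. (2020, Proposition 3) show that Jacobi scaling can be far from optimal. Let $h=\lfloor p/2\rfloor$ and $P=I_h+ee^T$, where $e\in\mathbb R^h$ is the all-ones vector. Let $M=P\oplus P^{-1}$, with an extra diagonal entry $1$ if $p$ is odd.

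Multiplying the second block by $h+1$ gives condition number $h+1\le2h$. The choice $D=I$ gives $\operatorname{tr}(M)\operatorname{tr}(M^{-1})\le16h^2$. So the product of the two optimal values is at most $32h^3$.

For an arbitrary $D$, let $x$ be the mean of $W_{ii}$ over the first block, and let $y$ be the mean of $1/W_{ii}$ over the second. Since $P\succeq ee^T$,
$$\lambda_{\max}(A_D)\ge hx,\qquad\lambda_{\max}(A_D^{-1})\ge hy .$$
The diagonal entries of $P^{-1}$ equal $h/(h+1)\ge\frac12$. The inequality between arithmetic and harmonic means then gives
$$\operatorname{tr}(A_D)\ge\frac h{2y},\qquad\operatorname{tr}(A_D^{-1})\ge\frac h{2x}.$$
The product of the two objectives is thus at least $h^4/4$. So one of the two ratios to the optimum is at least $\sqrt{h/128}$. This is at least $\sqrt p/20$, because $h\ge p/3$. □

**Proof of Theorem 5(i)** Let $\mu_1(W)\le\dots\le\mu_p(W)$ be the eigenvalues of $M^{1/2}WM^{1/2}$. The admissible set is compact and convex. For each of the $\ell$ powers of two $k\le p$, let $W_k$ maximize $\mu_k$ over this set, and let $W$ be the average of the $W_k$. Then $W$ is admissible, and $W\succ0$ because $W_1\succ0$.

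Given $i$, let $k$ be the power of two with $k\le i<2k$. Then $k\ge\lceil i/2\rceil$ and $W\succeq W_k/\ell$. For every admissible $W'$,
$$\mu_i(W)\ge\mu_k(W_k)/\ell\ge\mu_{\lceil i/2\rceil}(W')/\ell.\tag{5}$$
For $0\le x\le\frac12$ we have $(1-x/\ell)^{2\ell}\le e^{-2x}\le1-x$. Hence
$$E_{2\ell t}(W)\le\sum_i\big(1-\mu_{\lceil i/2\rceil}(W')\big)^{2t}\le2E_t(W').\qquad\square$$

**Proof of Theorem 5(ii)** Take disjoint groups of sizes $n_j=8^j$ and weights $C_j=4^{m-j}p$, for $j=1,\dots,m$. Set $v_i=\sqrt{C_j/n_j}$ on group $j$ and $v_i=0$ elsewhere. This time let $M=I+vv^T$.

Let $W$ be admissible. Averaging it over permutations within the groups preserves admissibility, and by (F5) it increases no $E_T$. We may therefore assume that $W$ has a constant value $w_j$ on group $j$. Then
$$\sum_jC_jw_j=v^TWv\le\lambda_{\max}(WM)\le\tfrac12,$$
so some $j$ has $w_j\le1/(2mC_j)$. Put $t=16C_j$. As in Lemma 2, $w_j$ is an eigenvalue of $WM$ with multiplicity at least $n_j-1$. For $T\le mt/32$, Bernoulli's inequality gives
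$$E_T(W)\ge(n_j-1)(1-2Tw_j)\ge\tfrac7{16}n_j .$$

Define $W'$ to be $0$ on the groups $l<j$, to be $2^{l-j}/(8C_j)$ on the groups $l\ge j$, and to be $\frac14$ outside the groups. Its entries are at most $\frac14$, and $v^TW'v=\sum_{l\ge j}2^{j-l}/8<\frac14$. So $W'$ is admissible.

Since $M\succeq I$, the ordered eigenvalues of $W'M$ are at least the ordered entries of $W'$. Using $t\ge16p$, we get
$$E_t(W')\le\sum_ie^{-2tW'_{ii}}\le n_j\Big(\frac17+\sum_{d\ge0}8^de^{-4\cdot2^d}\Big)+pe^{-8p}<0.17\,n_j .$$
Since $\frac7{16}>0.34$, the claim follows. □
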